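\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\be}{\mu_{\tt ILSE}}

\title{An elementary proof of the linearized backward error bound for the
equality constrained indefinite least squares problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Diao and Zhou defined a normwise backward error for the equality constrained
indefinite least squares problem through its normal equations. Using Brouwer's
fixed point theorem, they showed that it is at most twice its linearized
estimate whenever the estimate satisfies an explicit smallness condition. We
prove their theorem, with the same constants, without any fixed point theorem
or iteration. The required perturbation is obtained from one linear system, one
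scalar quadratic equation and one multiplication by a rank-one matrix.
\end{abstract}

\section{Introduction}

Let $A\in\R^{m\times n}$ with $m\ge n$, $b\in\R^m$, $B\in\R^{s\times n}$ and
$d\in\R^s$, and let $\Sigma=\operatorname{diag}(I_p,-I_q)$ with $p+q=m$. The
equality constrained indefinite least squares problem \cite{BHP} is
\begin{equation}\label{eq:ILSE}
\mbox{ILSE}:\qquad \min_x\,(b-Ax)^\top\Sigma(b-Ax)
\quad\mbox{subject to}\quad Bx=d.
\end{equation}
Without the constraint it is the indefinite least squares (ILS) problem
\cite{CGS}. If $B$ has full row rank and $A^\top\Sigma A$ is positive definite
on the null space of $B$, then \eqref{eq:ILSE} has exactly one solution. It is
characterized by the normal equations
\begin{equation}\label{eq:normal}
A^\top\Sigma(b-Ax)=B^\top\xi,\qquad Bx=d,
\end{equation}
with a Lagrange multiplier $\xi\in\R^s$.

The backward error of an approximate solution $y$ measures how far the data
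must move for $y$ to satisfy \eqref{eq:normal}. For ordinary least squares,
Wald\'en, Karlson and Sun \cite{WKS} found a formula for it, and the estimate
of Karlson and Wald\'en \cite{KW} is accurate to within a factor $\sqrt2$
\cite{GJT}; see \cite{Hallman} for recent work. Cox and Higham \cite{CH} gave
bounds for constrained problems. Estimates based on linearization were
developed in \cite{Grcar,CT,LZ}. For ILSE, Diao and Zhou \cite{DZ} introduced a
backward error $\be$ and a linearized estimate $\rho$. In the notation recalled
below, their main theorem \cite[Theorem 2.1]{DZ} is
\begin{equation}\label{eq:DZ}
4\tau_0\rho\sqrt{\theta_1^{-2}+\|y\|^2}<1
\quad\Longrightarrow\quad \be<2\rho,
\end{equation}
where the conclusion must be read as $\be=0$ when $\rho=0$.

The difficulty in \eqref{eq:DZ} is to show that a system of quadratic equations
has a small solution. Both \cite{DZ} and its predecessor for ILS \cite{DZ0}
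leave this step to Brouwer's theorem. One could use instead the contraction or
Newton iterations known for general quadratic equations
\cite{Stewart,Argyros,PT}. These arguments are short once the existence or
convergence theorem behind them is granted, but they use only norm bounds on
the quadratic term, and they give the perturbation at best as a limit.

The simplification in this note is that no such theorem is needed. We split the
quadratic term into two parts. One is a scalar times a fixed vector, and the
other can be corrected afterwards without increasing the norm. The only
nonlinear equation left is a quadratic in one real unknown. The proof uses no
result from \cite{DZ}, and it constructs the perturbation in finitely many
operations. Some of its devices are familiar: orthogonal splittings and
rank-one perturbations are standard in backward error analysis \cite{RG,WKS},
and the idea of holding the perturbations of $B$ and $d$ fixed appears in
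\cite{CH}.

Section~\ref{sec:main} contains the definitions and proofs.
Section~\ref{sec:ex} carries out the construction on a small problem, and
Section~\ref{sec:con} concludes.

\section{Main results}\label{sec:main}

We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm
of a matrix, $\|\cdot\|_2$ for the induced operator norm, and $\dagger$ for the
Moore--Penrose inverse. Fix $y\in\R^n$ and weights
$\theta_1,\theta_2,\theta_3>0$, and put $r=b-Ay$. Perturbations $E,f,F,g$ of
$A,b,B,d$ are collected in
\[
Z=[E,\ \theta_1f],\qquad G=[\theta_2F,\ \theta_3g],\qquad
\|(Z,G)\|=\sqrt{\|Z\|^2+\|G\|^2}.
\]
Call $(Z,G)$ \emph{admissible} if, for some $\xi\in\R^s$,
\begin{equation}\label{eq:pert}
(A+E)^\top\Sigma\bigl(b+f-(A+E)y\bigr)=(B+F)^\top\xi,\qquad (B+F)y=d+g.
\end{equation}
The backward error $\be$ is the infimum of the norms of admissible pairs. As in
\cite{DZ}, only the normal equations are imposed on the perturbed problem.

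Set
\[
\eta=\sqrt{\theta_1^{-2}+\|y\|^2},\qquad
w=\frac1\eta\begin{bmatrix}-y\\ \theta_1^{-1}\end{bmatrix},\qquad
P=[I_n,\ 0]\in\R^{n\times(n+1)}.
\]
Then $\|w\|=1$, $E^\top=PZ^\top$ and $f-Ey=\eta Zw$, so \eqref{eq:pert} reads
\begin{equation}\label{eq:LQ}
L(Z)+Q(Z)-F^\top\xi=B^\top\xi-A^\top\Sigma r,\qquad Fy-g=d-By,
\end{equation}
where
\[
L(Z)=PZ^\top\Sigma r+\eta A^\top\Sigma Zw,\qquad Q(Z)=\eta PZ^\top\Sigma Zw.
\]
Deleting $Q(Z)$ from \eqref{eq:LQ} gives the \emph{linearized system}, whose
matrix is called $J(\xi)$ in \cite{DZ}. Let $\rho(\xi)$ be the least norm of a
solution $(Z,G)$ of this system, and put
\[
\rho=\inf_\xi\rho(\xi),\qquad \kappa=\eta\|L^\dagger\|_2 .
\]
The constant in \eqref{eq:DZ} is, by definition,
$\tau_0=\|\operatorname{diag}(L,-\theta_3^{-1}I_s)^\dagger\|_2$. Hence
$\kappa\le\eta\tau_0$, and the hypothesis of \eqref{eq:DZ} implies
$4\kappa\rho<1$.

The case $r=0$ is trivial. There $Z=0$, $F=-B$, $g=-d$ solves the linearized
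system for every $\xi$, so $\rho$ is defined. Moreover, for any $G$ with
$Fy-g=d-By$, the pair $(0,G)$ solves both systems with $\xi=0$. Thus
$\be=\rho$, and all the bounds below hold. From now on let $r\neq0$. Then $L$
is onto, since it maps the $Z$ with $E=\Sigma rc^\top/\|r\|^2$ and $f=Ey$ to
any given $c\in\R^n$. So $LL^\dagger=I_n$, and the linearized system is again
solvable for every $\xi$.

Every $Z$ splits uniquely as
\[
Z=uw^\top+Y,\qquad u=Zw,\qquad Yw=0,
\]
and $\|Z\|^2=\|u\|^2+\|Y\|^2$. Substitution gives
\begin{equation}\label{eq:key}
L(Z)+Q(Z)=L(uw^\top)+\eta\,(u^\top\Sigma u)\,Pw+PY^\top\Sigma(r+\eta u).
\end{equation}
We shall replace $u^\top\Sigma u$ by a parameter, and the perturbed residual
$r+\eta u$ by the shortest value it can take. This makes the problem linear.
The true residual is at least as long, so it can produce the same last term in
\eqref{eq:key} with a matrix no larger than $Y$.

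\begin{theorem}\label{th:upper}
If $4\kappa\rho<1$, then
\[
\be\le\rho_1:=\frac{2\rho}{1+\sqrt{1-4\kappa\rho}} .
\]
In particular, under the hypothesis of \eqref{eq:DZ}, we have $\be<2\rho$ if
$\rho>0$, and $\be=0$ if $\rho=0$.
\end{theorem}

\begin{proof}
The equation $\delta(1-\kappa\delta)=\rho$ has two distinct roots, and $\rho_1$
is the smaller. It therefore suffices to prove $\be<\delta$ whenever
$\rho<\delta(1-\kappa\delta)$. (If $\rho>0$, then $\delta=2\rho$ is such a
number.) Fix such a $\delta$ and note that $0<\kappa\delta<1$. Choose $\xi$ and
a solution $(Z_0,G)$ of the linearized system with
$\|(Z_0,G)\|<\delta(1-\kappa\delta)$.

\emph{The linear system.} The vector $e=-\min\{1/\eta,\ \delta/\|r\|\}\,r$
minimizes $\|r+\eta e\|$ subject to $\|e\|\le\delta$. For $t\in\R$, consider
the square linear system
\begin{equation}\label{eq:lin}
Z+\eta L^\dagger P\,(tw+Y^\top\Sigma e)=Z_0
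\end{equation}
in the unknown $Z=uw^\top+Y$. It is nonsingular because
$\|\eta L^\dagger PY^\top\Sigma e\|\le\kappa\delta\|Z\|$, so its solution is an
affine function of $t$.

\emph{The quadratic equation.} Since $Yw=0$, the vectors $w$ and
$Y^\top\Sigma e$ are orthogonal. If $|t|\le\delta\|u\|$, then
$\|tw+Y^\top\Sigma e\|^2\le\delta^2\|u\|^2+\delta^2\|Y\|^2=\delta^2\|Z\|^2$,
and \eqref{eq:lin} gives $\|Z\|\le\|Z_0\|+\kappa\delta\|Z\|$. Thus
\begin{equation}\label{eq:bound}
|t|\le\delta\|u\|\quad\Longrightarrow\quad
\|Z\|\le\frac{\|Z_0\|}{1-\kappa\delta}<\delta .
\end{equation}
For $|t|\le\delta^2$ we must have $\|u\|<\delta$, since $\|u\|\ge\delta$ would
contradict \eqref{eq:bound}. So $t-u^\top\Sigma u$, a polynomial in $t$ of
degree at most two, is negative at $-\delta^2$ and positive at $\delta^2$. Let
$t$ be its root between these points. Then $|t|\le\|u\|^2\le\delta\|u\|$, and
\eqref{eq:bound} applies.

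\emph{The rank-one correction.} Put $a=\Sigma(r+\eta u)$ and
$c=\Sigma(r+\eta e)$. The choice of $e$ gives $\|c\|\le\|a\|$. Hence
$T=ac^\top/\|a\|^2$, with $T=0$ if $a=0$, satisfies $T^\top a=c$ and
$\|T\|_2\le1$. Let
\[
Z_*=uw^\top+TY .
\]
As $TYw=0$, we have $\|Z_*\|\le\|Z\|$, and \eqref{eq:key} gives
\[
L(Z_*)+Q(Z_*)=L(uw^\top)+\eta tPw+PY^\top\Sigma(r+\eta e)=L(Z_0),
\]
where the last equality is $L$ applied to \eqref{eq:lin}. So $(Z_*,G)$
satisfies \eqref{eq:LQ} with the same $\xi$. By \eqref{eq:bound}, its norm is
at most $\|(Z_0,G)\|/(1-\kappa\delta)<\delta$.
\end{proof}

The companion lower bound \cite[Theorem 2.2]{DZ} involves no existence
question. We include it for completeness, with essentially the argument of
\cite{DZ}.

\begin{theorem}\label{th:lower}
For every $y$, we have $\be\ge2\rho/(1+\sqrt{1+4\kappa\rho})$.
\end{theorem}

\begin{proof}
If $(Z,G)$ is admissible, then $(Z+L^\dagger Q(Z),G)$ solves the linearized
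system with the same $\xi$, and $\|L^\dagger Q(Z)\|\le\kappa\|Z\|^2$. Hence
$\rho\le\be+\kappa\be^2$, which is equivalent to the claim.
\end{proof}

The two theorems together give the two-sided estimate of \cite{DZ}.

\begin{corollary}\label{cor}
If $4\kappa\rho<1$, and in particular under the hypothesis of \eqref{eq:DZ},
then
\[
\frac{2\rho}{1+\sqrt2}\le\be\le2\rho .
\]
\end{corollary}

\section{Numerical examples}\label{sec:ex}

This section only illustrates the construction; the proofs do not depend on it.
First we reduce \eqref{eq:lin} to order $n$. Take $(Z_0,G)$ to be the solution
of least norm for the chosen $\xi$. Then $Z_0$, and hence $Z$, lies in the
range of the adjoint $L^*$, so
$Z=L^*v=\Sigma rv^\top P+\eta\Sigma Avw^\top$ for some $v\in\R^n$. Applying $L$
to \eqref{eq:lin} yields
\begin{equation}\label{eq:small}
\Bigl(LL^*+\eta\,(r^\top e)(I_n-\eta^{-2}yy^\top)\Bigr)v=L(Z_0)+ty,
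\end{equation}
where $LL^*=\|r\|^2I_n+\eta^2A^\top A-A^\top ry^\top-yr^\top A$.

The following data allow exact arithmetic. Let $p=q=1$, $\theta_1=5/4$,
$\theta_2=1$, $\theta_3=1/5$, and
\[
A=\begin{bmatrix}4&0\\1&0\end{bmatrix},\quad
b=\frac15\begin{bmatrix}12\\28\end{bmatrix},\quad
B=[0,\ 1],\quad d=0,\quad
y=\frac15\begin{bmatrix}3\\0\end{bmatrix}.
\]
Here $\eta=1$, $w=\frac15(-3,0,4)^\top$, $r=(0,5)^\top$,
$LL^*=\operatorname{diag}(36,25)$ and $\kappa=\tau_0=1/5$. For $\xi=0$ we get
$G=0$, $L(Z_0)=(5,0)^\top$ and $\rho(0)=5/6$. We may take $\delta=3/2$, because
then $\delta(1-\kappa\delta)=21/20>5/6$. This gives $e=(0,-3/2)^\top$, and
\eqref{eq:small} gives
\[
v=\frac{25+3t}{156}\begin{bmatrix}1\\0\end{bmatrix},\qquad
u=\frac{25+3t}{156}\begin{bmatrix}4\\2\end{bmatrix}.
\]
The equation $t=u^\top\Sigma u$ becomes $2028\,t=(25+3t)^2$, whose root in
$(-\delta^2,\delta^2)$ is $t=1/3$. After the rank-one correction,
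\[
Z_*=\frac1{15}\begin{bmatrix}2\\1\end{bmatrix}[-3,\ 0,\ 4]
+\frac7{650}\begin{bmatrix}1\\-8\end{bmatrix}[4,\ 0,\ 3].
\]
The perturbed matrix and residual are
\[
A+E=\frac{148}{325}\begin{bmatrix}8&0\\1&0\end{bmatrix},\qquad
b+f-(A+E)y=\frac23\begin{bmatrix}1\\8\end{bmatrix},
\]
so \eqref{eq:pert} holds exactly with $\xi=0$. We conclude that
$\be\le\|Z_*\|=\sqrt{1741/2340}\approx0.863$, to be compared with
$\rho(0)\approx0.833$.

\section{Concluding Remarks}\label{sec:con}

When $4\kappa\rho<1$, the bound $\be\le2\rho$ follows from linear algebra and
the sign change of one quadratic polynomial. The proof does not need the
infimum over $\xi$ to be attained. Any multiplier with $0<4\kappa\rho(\xi)<1$
yields an explicit admissible perturbation of norm less than $2\rho(\xi)$.
Deleting $B$, $d$, $G$ and $\xi$ throughout proves Corollary~\ref{cor} for the
ILS problem, which is \cite[Theorem 1]{DZ0}.

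\end{document}
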